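# DENSITY ESTIMATION FOR LINEAR PROCESSES WITHOUT SMOOTH INNOVATIONS: HOW ROUGH MAY THE KERNEL BE?

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_t=\sum_{k\ge0}g_kZ_{t-k}$ have geometrically decreasing coefficients and a bounded marginal density. The i.i.d. innovations have a moment of some positive order and may be discrete. We study density estimators with bandwidths $r_n\to0$, $nr_n\to\infty$, and a bounded, compactly supported kernel whose $L^1$ modulus of continuity is $O(\omega)$, with $\omega$ concave. The usual central limit theorem holds at almost every point if
$$r_n\sum_{v\le (n/r_n)^{1/2}}\omega(2^{-v})\to0 .$$
Whenever this fails, the Bernoulli autoregression gives a counterexample at any prescribed irrational point of its support. Dini's condition $\sum\omega(2^{-v})<\infty$ gives almost sure convergence at Lebesgue points when $nr_n/\log n\to\infty$. If Dini's condition fails, there is again a counterexample, after an exponentially small change in the bandwidths. For first order autoregressions and kernels with no prescribed modulus, the points of divergence may form a residual set, but they form a null set if $n^\alpha r_n\to\infty$ for some $\alpha<1$.

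*AMS subject classifications:* Primary 62G07; secondary 62M10, 60F05, 60F15.

*Key words:* Kernel estimators, linear processes, discrete innovations, Dini condition, central limit theorem, almost sure convergence.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations on the linear process
$$X_t=\sum_{k=0}^\infty g_kZ_{t-k},\tag{1.1}$$
where the $Z_t$ are independent and identically distributed (i.i.d.). The probability density function (p.d.f.) $f$ of $X_1$ is estimated by
$$\hat f_n(x)=(nr_n)^{-1}\sum_{t=1}^n\phi\big((x-X_t)/r_n\big).\tag{1.2}$$
Chanda [4] proved that $\hat f_n(x)$ is asymptotically normal and converges almost surely (a.s.). He assumed two kinds of smoothness. The characteristic function $\varphi_0$ of $Z_1$ had to satisfy at least $\int|u\varphi_0(u)|du<\infty$. The kernel had to satisfy
$$\int|\phi(y+a)-\phi(y)|\,dy\le M|a|,\tag{1.3}$$
and, for a.s. convergence, a similar inequality for dilations. Independent observations call for nothing like (1.3).

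The conditions on coefficients and bandwidths were later relaxed for smooth innovations by, among others, Hallin and Tran [8], Wu and Mielniczuk [17] and Honda [10]. Methods of weak dependence can dispense with smooth innovations, but they are applied to kernels which are Lipschitz, Hölder or of bounded variation. See Prieur [14], Dedecker and Prieur [5], Ragache and Wintenberger [15], Bardet et al. [2] and Hang et al. [9]. As far as we know, it has not been determined whether any regularity of the kernel is really needed.

We show that it is, and find how far (1.3) can be weakened when no smoothness is asked of the innovations. The answer is on a logarithmic scale. The lower bounds are attained by the Bernoulli autoregression
$$X_t=\tfrac12X_{t-1}+Z_t,\qquad P(Z_t=0)=P(Z_t=1)=\tfrac12,\tag{1.4}$$
which is uniformly distributed on $[0,2]$ and is not strongly mixing (Andrews [1]). The fine binary digits of $X_t$ record the remote past, and a rough kernel that reads them creates long memory. Our positive results cover causal ARMA schemes with a bounded marginal p.d.f. Unlike [4], they require geometric decay of the coefficients and a kernel of compact support.

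Several of the ideas have earlier sources. Summability of $L^1$ approximation errors is a classical condition for the central limit theorem for one fixed bounded functional (Ibragimov and Linnik [11], Chapter 18). The use of almost invariant sets to defeat a.s. convergence goes back to Erdős [6] and Marstrand [12]; see also Bourgain [3]. The proof of Theorem 3.1 borrows the "two large terms" argument of Erdős [7]. Lemma 4.4 is a case of the theory of lacunary sectors of Nagel, Stein and Wainger [13].

## 2. The kernel estimate and its asymptotic normality

A *bandwidth sequence* satisfies $0<r_n\le1$, $r_n\to0$ and $nr_n\to\infty$. We often write $r$ for $r_n$. The letter $M$ stands for positive constants which do not depend on $n$ and may change from line to line. We write $|O|$ for the Lebesgue measure of $O\subset\mathbb R$, and put
$$\Omega_h(a)=\sup_{|b|\le a}\int|h(y+b)-h(y)|\,dy .$$
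A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,1]$ which vanishes at $0$ and nowhere else. Our conditions are the following.

**A.** $\phi$ is a bounded p.d.f. which vanishes outside $[-1,1]$. If also $\Omega_\phi\le M\omega$, we say that $\mathrm A_\omega$ holds.

**B.** $X_1$ has a bounded p.d.f. $f$.

**C.** $E|Z_1|^\varepsilon<\infty$ for some $\varepsilon>0$. We take $\varepsilon\le1/2$ without loss of generality.

**D.** $|g_k|\le M\rho^k$ for some $\rho\in(0,1)$.

**E.** $x$ is a Lebesgue point of $f$, and for each $v\ge1$,
$$P(|X_0-x|\le r,\ |X_v-x|\le r)=o(r)\quad\text{as }r\to0 .$$

Under B–D, condition E holds for almost every $x$. To see this, note first that $P(X_v=X_0)=0$. This is clear if $Z_1$ has no atoms. Otherwise infinitely many $g_k$, and hence infinitely many $g_k-g_{k-v}$, are nonzero, and Lévy's theorem on continuity of infinite convolutions applies. The densities of the measures $P(X_0\in\cdot\,,\ |X_v-X_0|\le1/j)$ therefore decrease to $0$ almost everywhere as $j\to\infty$. Lebesgue's differentiation theorem now gives E. For (1.4), E holds at every irrational $x$, because $2^vX_v-X_0$ is an integer.

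Define
$$T_n=(nr_n)^{1/2}\big(\hat f_n(x)-E\hat f_n(x)\big),\qquad \sigma^2=f(x)\int\phi^2,$$
$$N_n=\big\lfloor(n/r_n)^{1/2}\big\rfloor,\qquad \Delta_n=r_n\sum_{v=1}^{N_n}\omega(2^{-v}).$$

**THEOREM 2.1.** *Let conditions $\mathrm A_\omega$ and B–E hold. If $\Delta_n\to0$, then*
$$\mathcal L(T_n)\to\mathcal N(0,\sigma^2).\tag{2.1}$$

**THEOREM 2.2.** *Let $X_t$ be given by (1.4) and let $x\in(0,2)$ be irrational. For every modulus and every bandwidth sequence with $\Delta_n\not\to0$, there is a kernel satisfying $\mathrm A_\omega$ for which (2.1) fails. If $\limsup\Delta_n=\infty$, the kernel can be taken continuous and such that $T_n$ is not bounded in probability.*

For example, let $\omega(a)=(\log1/a)^{-\gamma}$ near $0$ and $r_n=n^{-c}$, $0<c<1$. Then (2.1) holds throughout the class if and only if
$$\gamma>\frac{1-c}{1+c}.$$
For $c=1/5$ the threshold is $\gamma=2/3$.

Also, (2.1) holds throughout the class for *all* bandwidth sequences if and only if $\omega$ satisfies Dini's condition
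$$\sum_{v\ge1}\omega(2^{-v})<\infty .\tag{2.2}$$
Indeed, if (2.2) fails, the choice $1/r_n=\sum_{v\le\sqrt n}\omega(2^{-v})$ gives $\Delta_n\ge1$ for large $n$.

The proofs rest on four lemmas. In what follows $h$ is a function, possibly depending on $n$, with $|h|\le M1_{[-2,2]}$. Set
$$\xi_t=h\big((x-X_t)/r\big),\qquad T_n(h)=(nr)^{-1/2}\sum_{t=1}^n(\xi_t-E\xi_t),\qquad J_t=1\{|X_t-x|\le2r\}.$$
Let $\mathcal F_t=\sigma(Z_s:s\le t)$ and $\xi_t^{(v)}=E(\xi_t\mid Z_{t-v+1},\dots,Z_t)$. For $0<\delta\le1$ put $h_\delta(y)=\delta^{-1}\int_0^\delta h(y+a)\,da$. Then $\int|h-h_\delta|\le\Omega_h(\delta)$ and $\Omega_{h_\delta}\le\Omega_h$, and $h_\delta$ has Lipschitz constant at most $M/\delta$.

**LEMMA 2.3.** *Let B–D hold. There are $s_0>0$ and $\tau\in(0,1)$ such that, for all $x$ and all $v,m\ge1$,*
$$E(J_{t+v}\mid\mathcal F_t)\le M(r+\rho^v),\tag{2.3}$$
$$E\exp\Big(s_0\sum_{t=1}^mJ_t\Big)\le e^{(mr+1)/2},\tag{2.4}$$
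$$E|\xi_t-\xi_t^{(v)}|\le M\big(r\,\Omega_h(\tau^v)+\tau^v/r\big).\tag{2.5}$$

PROOF. Write $X_v=S_v+R_v$, where $S_v=\sum_{k<v}g_kZ_{v-k}$ is independent of $\mathcal F_0$. Since $E|R_v|^\varepsilon\le M\rho^{\varepsilon v}$, we have $P(|R_v|\le M_1\rho^v)\ge1/2$ for some $M_1$. Hence
$$\sup_yP(|S_v-y|\le2r)\le2\sup_yP(|X_v-y|\le2r+M_1\rho^v)\le M(r+\rho^v),\tag{2.6}$$
which gives (2.3).

For (2.4) we use Khas'minskii's argument. Let $Q$ be the sum of $J_{t+v}$ over $1\le v\le\lceil1/r\rceil$. Ordering the indices and conditioning successively, we get from (2.3) that $E(Q^k\mid\mathcal F_t)\le k!\,M^k$. Thus $E(e^{s_0Q}\mid\mathcal F_t)\le e^{1/2}$ for small $s_0$. At most $mr+1$ such stretches cover $\{1,\dots,m\}$.

Finally, obtain $X'$ from $X_v$ by replacing $R_v$ with an independent copy. The left side of (2.5) is at most $E|h((x-X_v)/r)-h((x-X')/r)|$. Replacing $h$ by $h_\delta$, with $\delta=\rho^{v/4}$, costs at most $Mr\Omega_h(\delta)$. Since $P(|X_v-X'|>\rho^{v/2})\le M\rho^{\varepsilon v/2}$, what remains is at most $M(\rho^{v/4}/r+\rho^{\varepsilon v/2})$. Take $\tau=\rho^{\varepsilon/2}$. ∎

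**LEMMA 2.4.** *Let B–E hold, and let $h=h_n$ satisfy $r_n\sum_{v\ge1}\Omega_{h_n}(2^{-v})\to0$. Then*
$$\sum_{v\ge1}|\operatorname{Cov}(\xi_0,\xi_v)|=o(r_n).$$

PROOF. Fix $\eta>0$ and put $m_0=\lceil\eta/r\rceil$. We have $|\operatorname{Cov}(\xi_0,\xi_v)|\le M(EJ_0J_v+r^2)$. The quantity $r^{-1}EJ_0J_v$ is at most $M(r+\rho^v)$, and by E it tends to $0$ for fixed $v$. Therefore
$$r^{-1}\sum_{1\le v<m_0}|\operatorname{Cov}(\xi_0,\xi_v)|\le M\eta+o(1).\tag{2.7}$$

For $m\ge m_0$ let $Q=\sum_{m\le v<2m}J_{-v}$ and $Y=|\xi_0-\xi_0^{(m)}|$. The variable $Q$ is $\mathcal F_{-m}$-measurable, and $\xi_0^{(m)}$ is independent of $\mathcal F_{-m}$. By (2.3), $E(Y\mid\mathcal F_{-m})\le Mr$ for large $n$. So, for any $y>0$,
$$\sum_{m\le v<2m}|\operatorname{Cov}(\xi_{-v},\xi_0)|\le M\,E(QY)\le My\,EY+Mr\,E(Q-y)_+ .$$
Take $y=(mr+K)/s_0$, where $K>0$ is fixed. Then $E(Q-y)_+\le Me^{-mr/2-K}$ by (2.4), and $y\le M_{\eta,K}\,mr$. By (2.5), $EY\le Mru_m$, where $u_m=\Omega_h(\tau^m)+\tau^m/r^2$ is nonincreasing in $m$. Summing over $m=m_0,2m_0,4m_0,\dots$, we obtain
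$$r^{-1}\sum_{v\ge m_0}|\operatorname{Cov}(\xi_0,\xi_v)|\le M_{\eta,K}\,r\sum_{v>m_0/2}u_v+M_\eta e^{-K}.\tag{2.8}$$
The first term on the right tends to $0$, because $\sum_v\Omega_h(\tau^v)\le M(1+\sum_v\Omega_h(2^{-v}))$. In (2.7) and (2.8) let $n\to\infty$, then $K\to\infty$, then $\eta\to0$. ∎

PROOF OF THEOREM 2.1. First let $h$ be fixed and Lipschitz. By Lemma 2.4, uniformly over finite index sets $I$,
$$\operatorname{Var}\sum_{t\in I}\xi_t=r\,(\#I)\Big(f(x)\int h^2+o(1)\Big).\tag{2.9}$$
Put $b=\lceil1/r\rceil$ and $\ell=\lceil r^{-1/2}\rceil$. The sequence $\xi_t^{(k+1)}-\xi_t^{(k)}$ is centred and $k$-dependent, and its variance is at most $M\tau^k/r$ by (2.5). Hence
$$\Big\|\sum_{t\in I}(\xi_t-\xi_t^{(\ell)})\Big\|_2\le M\sum_{k\ge\ell}\big((\#I)\,k\tau^k/r\big)^{1/2}=o\big((r\,\#I)^{1/2}\big).\tag{2.10}$$

Place in $\{1,\dots,n\}$ a total of $\lfloor n/(b+\ell)\rfloor\sim nr$ blocks of length $b$, separated by gaps of length $\ell$. The other $o(n)$ indices are negligible by (2.9). By (2.10) we may replace $\xi_t$ by $\xi_t^{(\ell)}$, which makes the centred block sums i.i.d. Each differs by $o(1)$ in $L^2$ from the original centred block sum, which has bounded fourth moment by (2.4) and variance tending to $f(x)\int h^2$. Lindeberg's theorem gives
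$$\mathcal L(T_n(h))\to\mathcal N\Big(0,f(x)\int h^2\Big).\tag{2.11}$$

Now fix $\delta$, put $\delta_n=2^{-N_n}$, and write
$$\phi=\phi_\delta+(\phi_{\delta_n}-\phi_\delta)+(\phi-\phi_{\delta_n}).$$
Since $rN_n\sim(nr)^{1/2}$,
$$E|T_n(\phi-\phi_{\delta_n})|\le M(nr)^{1/2}\omega(2^{-N_n})\le M\Delta_n\to0 .$$
Next, $\Omega_{\phi_{\delta_n}}(a)\le M\min(\omega(a),a/\delta_n)$, so that $r\sum_v\Omega_{\phi_{\delta_n}}(2^{-v})\le M(\Delta_n+r)$. Lemma 2.4 thus applies to the middle term and gives
$$\limsup_nE\,T_n(\phi_{\delta_n}-\phi_\delta)^2\le M\omega(\delta),$$
with $M$ independent of $\delta$. Apply (2.11) to $\phi_\delta$ and let $\delta\to0$. ∎

We turn to the lower bound.

**LEMMA 2.5.** *For $i$ in a set of positive integers, let $L_i\ge i$ and $\omega(2^{-6L_i})\ge2^{-i}$. Let $O_i$ be a union of at most $2^{4L_i}$ intervals with $|O_i|\le2^{-i}$. Then the indicator $h$ of $\bigcup_iO_i$ satisfies $\Omega_h\le6\omega$.*

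PROOF. We have $\Omega_h(a)\le2\sum_i\min(2^{-i},a2^{4L_i})$. If $a\ge2^{-6L_i}$, then $2^{-i}\le\omega(a)$, so these indices contribute at most $2\omega(a)$ to the sum. For the other indices concavity gives $\omega(a)\ge a2^{6L_i-i}$, whence $a2^{4L_i}\le2^{-i}\omega(a)$. ∎

**LEMMA 2.6.** *Let $X_t$ be given by (1.4), and let $x\in(0,2)$ and $d>0$. There is $c=c(d)>0$ with the following property. Let $U\subset[-\frac12,\frac12]$ be a finite union of intervals with $|U|>\frac12$, and let $\kappa>0$. Then for every sufficiently large $n$ with $\Delta_n\ge d$ there is a finite union of intervals $O\subset U$ such that*
$$|O|\le\kappa,\qquad\Omega_{1_O}\le6\omega,\qquad P\big(|T_n(1_O)|>c\Delta_n^{1/2}\big)>c .\tag{2.12}$$

PROOF. Write $N=N_n$ and $p=\lceil2\log_2(1/r)\rceil$. For $i\ge1$ let $L_i$ be the number of $v\in\{1,\dots,N\}$ with $\omega(2^{-6v})\ge2^{-i}$. Then
$$\sum_i2^{-i}L_i\ge\sum_{v\le N}\omega(2^{-6v})\ge\Delta_n/(6r)-1 .$$
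Fix a large $i_0$, and keep only the indices $i\ge i_0$ with $L_i\ge\max(2p,i)$. There are finitely many of these. The discarded terms add up to $O(p)=o(1/r)$. So, for large $n$, the sum over the retained indices satisfies
$$\Sigma:=\sum_i2^{-i}L_i\ge\Delta_n/(7r).\tag{2.13}$$
The integers $\ell_i=i+\lceil\log_2L_i\rceil$ are distinct, $\ell_i\le2L_i$, and $2^{-i-1}\le L_i2^{-\ell_i}\le2^{-i}$. Define
$$R_{j,i}=Z_jZ_{j-1}\cdots Z_{j-\ell_i+1},\qquad G_t=\max_i\ \max_{L_i\le k<2L_i}R_{t-k,i}.$$
Then $EG_t\le2^{1-i_0}\le1/2$.

The variables $Z_t,Z_{t-1},\dots$ are a.s. the binary digits of $X_t$. The first $p$ of them confine $(x-X_t)/r$ to a cell of length at most $2r$. Let $I_t$ be the indicator that this cell lies in $U$. For large $n$, $\mu:=EI_t\in[r/4,r/2]$. We can write $I_tG_t=1_O((x-X_t)/r)$ with $O=\bigcup_iO_i\subset U$, where $O_i$ is determined by $4L_i$ digits and $|O_i|\le2^{-i}$. By Lemma 2.5 the first two assertions of (2.12) hold when $i_0$ is large.

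Put $D_t=(I_t-\mu)G_t$ and $V=\sum_{t=1}^nG_t$. Since $I_t$ and $G_t$ are independent,
$$T_n(1_O)=(nr)^{-1/2}\sum_{t=1}^nD_t+(nr)^{-1/2}\mu\,(V-EV).\tag{2.14}$$
For $v\ge p$, $I_v$ is independent of $D_0G_v$, so $ED_0D_v=0$. For $0\le v<p$ the pairs $(I_0,I_v)$ and $(G_0,G_v)$ are independent, so $ED_0D_v\le Mr(r+2^{-v})EG_0$ by (2.3). The first term of (2.14) therefore has second moment at most $M2^{-i_0}$. Here and in the rest of this proof $M$ is absolute.

To bound $\operatorname{Var}V$ from below, let $W=\sum_{|j|\le n}\sum_iL_iR_{j,i}$. All the $G_t$ and $R_{j,i}$ are increasing functions of the innovations, so by Harris's inequality their covariances are nonnegative. If $L_i\le t-j<2L_i$, then $R_{j,i}\le G_t$ and
$$\operatorname{Cov}(G_t,R_{j,i})=2^{-\ell_i}(1-EG_t).$$
As $L_i\le N=o(n)$, it follows that $\operatorname{Cov}(V,W)\ge n\Sigma/4$. Counting the ways in which two runs can overlap, we find
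$$\sum_j\operatorname{Cov}(R_{0,i},R_{j,i'})\le\big(|\ell_i-\ell_{i'}|+3\big)\,2^{-|\ell_i-\ell_{i'}|/2}\,2^{-(\ell_i+\ell_{i'})/2}.$$
Since the $\ell_i$ are distinct, this gives $\operatorname{Var}W\le Mn\sum_iL_i^22^{-\ell_i}\le Mn\Sigma$. By the Cauchy–Schwarz inequality and (2.13),
$$\operatorname{Var}V\ge n\Delta_n/(Mr)\ge dN^2/M.\tag{2.15}$$

Split $V$ into sums over blocks of length at most $4N$, all but the last of full length. These sums are bounded by $4N$, those of like parity are independent, and their variances add up to at most $\operatorname{Var}V$. Therefore
$$E(V-EV)^4\le M\big((\operatorname{Var}V)^2+N^2\operatorname{Var}V\big)\le M(1+1/d)(\operatorname{Var}V)^2 .$$
By (2.15) and the Paley–Zygmund inequality, there is $c=c(d)$ such that the second term of (2.14) exceeds $2c\Delta_n^{1/2}$ in absolute value with probability greater than $2c$. For large $i_0$, Chebyshev's inequality for the first term completes the proof. ∎

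PROOF OF THEOREM 2.2. Choose $d>0$ with $\Delta_n\ge d$ infinitely often. Then (2.2) fails, and so $\omega(a)/a\to\infty$ as $a\to0$. Let $c$ be given by Lemma 2.6 and fix $\kappa<1/2$.

Starting from $n_0=a_0=1$, we choose increasing integers $n_j$ with $\Delta_{n_j}\ge d$, decreasing numbers $a_j>0$, and indicators $h_j$ of disjoint finite unions of intervals in $[-\frac12,\frac12]$, such that:

(i) $\int h_j\le\kappa2^{-j}/n_{j-1}$;

(ii) $E\,T_{n_j}(h_1+\dots+h_{j-1})^2\le\kappa$;

(iii) $\Omega_{h_j}\le6\omega$, and $\Omega_{h_j}(a)\le2^{-j}\omega(a)$ for $a\notin(a_j,a_{j-1})$;

(iv) $P(|T_{n_j}(h_j)|>c\Delta_{n_j}^{1/2})>c$.

At step $j$, (ii) holds for all large $n_j$ by Lemma 2.4, since the earlier functions have bounded variation. Apply Lemma 2.6 to the part of $[-\frac12,\frac12]$ not yet used, requiring (i) and $2\int h_j\le2^{-j}\omega(a_{j-1})$. Then (iii) holds for small $a_j$, because $\Omega_{h_j}(a)=O(a)$.

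Let $h=\sum_jh_j$. Then $0\le h\le1$, $\Omega_h\le7\omega$ and $0<\int h^2\le\kappa$. By (i), $E|T_{n_j}(\sum_{k>j}h_k)|\le\kappa$. Together with (ii) and (iv), this shows that for small $\kappa$
$$P\big(|T_{n_j}(h)|>c\sqrt d/2\big)>c/2\qquad\text{for all }j .$$
For small $\kappa$ this is incompatible with a centred normal limit of variance at most $\kappa$. So (2.1) fails for $\phi=h/\int h$.

If $\limsup\Delta_n=\infty$, require also $\Delta_{n_j}\ge16^j$. At step $j$ use $2^{-j}(1_O)_\delta$ in place of $1_O$, with $\delta<1/2$ so small that $(1_O)_\delta$ still satisfies the last inequality of (2.12). The series for $h$ now converges uniformly, so $h$ is continuous. Properties (i)–(iii) are obtained as before, while $P(|T_{n_j}(h_j)|>c2^j)>c$. Thus $T_n$ is not bounded in probability. ∎

## 3. Almost sure convergence at a given point

We say that $\hat f_n(x)\to f(x)$ *completely* if $\sum_nP(|\hat f_n(x)-f(x)|>\eta)<\infty$ for every $\eta>0$. This implies a.s. convergence.

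**THEOREM 3.1.** *Let $\mathrm A_\omega$, B–D and (2.2) hold, and let $nr_n/\log n\to\infty$. Then $\hat f_n(x)\to f(x)$ completely at every Lebesgue point $x$ of $f$.*

**THEOREM 3.2.** *Let $X_t$ be given by (1.4). For every bandwidth sequence $\tilde r_n$ there is a bandwidth sequence $r_n$, with $0\le1/r_n-1/\tilde r_n\le2n2^{-n}$, which has the following property. For every modulus violating (2.2) there is a kernel satisfying $\mathrm A_\omega$ such that*
$$P\big(\hat f_n(1)=0\text{ for infinitely many }n\big)=1,$$
*although $f=1/2$ on $(0,2)$.*

For $\tilde r_n=n^{-c}$ with $0<c<1/2$, the sequence $r_n$ meets, for large $n$, the bandwidth conditions of Theorem 3.1 of [4]. Thus (2.2) is the exact limit to which (1.3) can be weakened over that class of bandwidths. We do not determine the exact modulus for the unperturbed sequence $n^{-c}$, but Theorem 4.1 shows that some regularity is needed there too.

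Given $m$, let $B_j=\{(j-1)m+1,\dots,jm\}$. For $t\in B_j$ put
$$\xi_t^{[m]}=E(\xi_t\mid Z_s,\ s\in B_{j-1}\cup B_j).$$
This equals $\xi_t^{(v)}$ for some $v>m$, so (2.5) applies to it.

**LEMMA 3.3.** *Let B–D hold, $1/r\le m\le n$, $0<\eta<1$ and $I\subset\{1,\dots,n\}$. Put $V_j=\sum_{t\in I\cap B_j}(\xi_t^{[m]}-E\xi_t)$. Then, with $M$ independent of $m$, $\eta$ and $I$,*
$$P(|V_j|>Mmr)\le e^{-mr},\qquad P\Big(\Big|\sum_jV_j\Big|>\eta nr\Big)\le4\exp\Big(-\frac{\eta^2n}{Mm}\Big).$$

PROOF. $V_j$ is the conditional expectation of a variable bounded in absolute value by $M(\sum_{t\in B_j}J_t+mr)$. By (2.4) and Jensen's inequality, $E\exp(|V_j|/M)\le e^{mr}$. This gives the first assertion, and also $E\exp(|V_j|/(Mmr))\le e$. At most $2n/m$ of the $V_j$ are nonzero. They are centred, and those of like parity are independent. Apply Bernstein's inequality to each parity. ∎

PROOF OF THEOREM 3.1. Take $h=\phi$. Since $E\hat f_n(x)\to f(x)$, only $\sum_t(\xi_t-E\xi_t)$ needs attention. The sequence $u_v=\omega(\tau^v)+\tau^{v/2}$ is nonincreasing and summable, so $u_v=O(1/v)$. By (2.5), for large $n$,
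$$E|\xi_t-\xi_t^{[v]}|\le Mru_v\qquad(v\ge n^{2/3}).\tag{3.1}$$
Fix $\eta\in(0,1)$ and let $b=\lceil\eta n\rceil$. Form the sums $V_j$ with block length $b$ and $I=\{1,\dots,n\}$. There are at most $1+1/\eta$ of them. We claim that each of the following events has probability summable in $n$:

(i) $\sum_{t\le n}|\xi_t-\xi_t^{[b]}|>\eta nr$;

(ii) $|V_j|>Mbr$ for some $j$;

(iii) $|V_j|>\eta^2nr$ for two distinct, nonadjacent values of $j$.

The probability of (i) is $O(u_b)$ by (3.1), and that of (ii) is $O(e^{-\eta nr})$ by Lemma 3.3. For (iii), let $m=\lceil\max(n^{2/3},1/r)\rceil$, so that $n/(m\log n)\to\infty$. In $V_j$ replace $\xi_t^{[b]}$ by $\xi_t^{[m]}$, and bound the error by (3.1) and Markov's inequality. Lemma 3.3, with block length $m$, then gives
$$P(|V_j|>\eta^2nr)\le M_\eta(u_b+u_m)+4e^{-n/(M_\eta m)}=O(n^{-2/3}).$$
Nonadjacent $V_j$ are independent, so (iii) has probability $O(n^{-4/3})$.

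Outside these events at most two of the $|V_j|$ exceed $\eta^2nr$, and so
$$\Big|\sum_{t\le n}(\xi_t-E\xi_t)\Big|\le\eta nr+2Mbr+(1+1/\eta)\eta^2nr\le M\eta nr .$$
The last constant does not depend on $\eta$. ∎

From now on $\langle y\rangle$ is the distance from $y$ to the nearest integer, and $\Theta$ is uniform on $[0,1]$ and independent of the process.

PROOF OF THEOREM 3.2. Let $L(n)$ be the least power of $2$ with $L(n)\ge n$. Choose distinct odd integers $q_n$ with $0\le q_n-2^{L(n)}/\tilde r_n<2n$. This is possible because there are $n$ candidates at step $n$. Put $r_n=2^{L(n)}/q_n$.

Suppose (2.2) fails. For large $i$ let $L_i$ be the largest power of $2$ with $\omega(2^{-6L_i})\ge2^{-i}$. As in the proof of Lemma 2.6, $\sum_i2^{-i}L_i=\infty$. Keep only the indices with $L_i\ge i\ge3$, and among those with a common value of $L_i$ keep the smallest. The series still diverges.

Put $\delta_i=2^{-i}/(4L_i)$ and consider the events
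$$E_{n,k}=\{\langle2^kq_nX_0-\Theta\rangle<\delta_i/2\},\qquad L_i/2<n\le L_i,\quad1\le k\le L_i .$$
For distinct integers $a,a'$, the pair $(aX_0-\Theta,a'X_0-\Theta)$ is uniform modulo $1$ on the unit square. The integers $2^kq_n$ are distinct, so these events are pairwise independent. Their probabilities add up to $\sum_i2^{-i}L_i/8=\infty$. By the Borel–Cantelli lemma for pairwise independent events, infinitely many occur a.s. By Fubini's theorem we may fix a value $\Theta=\theta$ for which this remains true. Define
$$O_i=\{y\in[-1,1]:\langle2^{L_i+k}y+\theta\rangle<\delta_i/2\text{ for some }1\le k\le2L_i\}.$$
This is a union of at most $2^{3L_i+3}\le2^{4L_i}$ intervals, and $|O_i|\le4L_i\delta_i=2^{-i}$. By Lemma 2.5 the uniform p.d.f. $\phi$ on $[-1,1]\setminus\bigcup_iO_i$ satisfies $\mathrm A_\omega$.

Suppose that $E_{n,k}$ occurs, and let $y_t=(1-X_t)/r_n$ for $1\le t\le n$. Since $2^tX_t-X_0$ is an integer,
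$$2^{L_i+k+t}y_t=2^{k+t}q_n(1-X_t)\equiv-2^kq_nX_0\pmod1 .$$
As $k+t\le2L_i$, every $y_t$ which lies in $[-1,1]$ lies in $O_i$. Hence $\hat f_n(1)=0$. ∎

## 4. The set of points of divergence

We now impose no modulus on the kernel, and consider the stationary autoregression
$$X_t=\lambda X_{t-1}+Z_t,\qquad0<|\lambda|<1.\tag{4.1}$$

**THEOREM 4.1.** *Let (4.1), B and C hold, and let $Z_1$ be discrete. Suppose that $r_{n+1}/r_n\to1$. Given a countable set $\Lambda\subset\mathbb R$ and $\kappa\in(0,1)$, there is a compact $F\subset[-1,1]$ with $|F|\ge2-\kappa$ such that, for $\phi=1_F/|F|$,*
$$P\big(\hat f_n(x)=0\text{ for infinitely many }n\big)=1$$
*at every $x$ in a dense $G_\delta$ set containing $\Lambda$.*

**THEOREM 4.2.** *Let (4.1), A, B and C hold, and let $n^\alpha r_n\to\infty$ for some $\alpha<1$. Then $\hat f_n(x)\to f(x)$ completely for almost every $x$.*

Each theorem needs one further lemma.

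**LEMMA 4.3.** *Let the process be as in Theorem 4.1, and let $x\in\mathbb R$ and $0<\eta<1/2$. Suppose that $r_{n_1},\dots,r_{n_J}$ are distinct and lie in an interval $(|\lambda|s,s)$. There is an open set $O$ with $|O\cap[-1,1]|\le9\eta$ such that*
$$P\big(\text{for some }j,\ (x-X_t)/r_{n_j}\in O\text{ for all }1\le t\le n_j\big)\ge1-2/(J\eta).$$

PROOF. Let $N=\max_jn_j$, $\delta=\eta/N$ and $Y_t=x-X_t$. The variables $Y_t-\lambda^tY_0$ are discrete. By Dirichlet's theorem on simultaneous approximation, we can let $u\to\infty$ along a sequence for which, with probability tending to $1$,
$$\big\langle u\lambda^k(Y_t-\lambda^tY_0)/r_{n_j}\big\rangle<\delta/2\qquad(0\le k<2N,\ 1\le t\le N,\ j\le J).\tag{4.2}$$
Each of the events
$$E_{j,l}=\{\langle u\lambda^lY_0/r_{n_j}-\Theta\rangle<\delta/2\},\qquad j\le J,\quad N\le l<2N,$$
has probability $\delta$. The numbers $\lambda^l/r_{n_j}$ are distinct and $Y_0$ has a density. By the Riemann–Lebesgue lemma, any two of these events are asymptotically independent as $u\to\infty$. The number of them which occur thus has mean $J\eta$ and variance at most $J\eta+o(1)$.

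So, for large $u$, with probability at least $1-2/(J\eta)$, (4.2) holds and some $E_{j,l}$ occurs. Fix a value $\Theta=\theta$ which preserves this bound, and put
$$O=\{y:\langle u\lambda^ky-\theta\rangle<\delta\text{ for some }0\le k<2N\}.$$
Then $|O\cap[-1,1]|\le8\eta+o(1)$, uniformly in $\theta$. Under (4.2) and $E_{j,l}$, the choice $k=l-t$ shows that $Y_t/r_{n_j}\in O$ for $1\le t\le N$. ∎

PROOF OF THEOREM 4.1. Enlarge $\Lambda$ so that it is dense, and let the sequence $x_i$ visit each of its points infinitely often. Since $r_n\to0$ and $r_{n+1}/r_n\to1$, the number of distinct values of $r_n$ in $(|\lambda|s,s)$ tends to infinity as $s\to0$. We may therefore apply Lemma 4.3 at $x_i$ with $\eta=\kappa2^{-i}/9$, $J\ge2i/\eta$ and all $n_j\ge i$. Let $O$ be the union of the resulting open sets, and let $F=[-1,1]\setminus O$. The function
$$p_k(x)=P\big(\text{for some }n\ge k,\ (x-X_t)/r_n\in O\text{ for all }1\le t\le n\big)$$
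equals $1$ on $\Lambda$, and is lower semicontinuous by Fatou's lemma. The set $\bigcap_k\{p_k=1\}$ has the required properties. ∎

Fix a Schwartz function $\chi$ with $\chi\ge1$ on $[0,1]$, whose Fourier transform $\hat\chi$ vanishes outside $[-1,1]$.

**LEMMA 4.4.** *Let $2\le p<\infty$. There are constants $K$ and $M$, depending only on $\lambda$ and $p$, with the following property. Let $H\in L^2\cap L^p$ satisfy $\hat H(u)=0$ for $|u|\le K|\lambda|^{-k}$. For real $s_1,\dots,s_k$ put $F_t(x,y)=H(x-s_t-\lambda^ty)\chi(y)$. Then, in $L^p(\mathbb R^2)$,*
$$\Big\|\sum_{t=1}^kF_t\Big\|_p\le M\Big\|\Big(\sum_{t=1}^k|F_t|^2\Big)^{1/2}\Big\|_p .$$

PROOF. We use the Marcinkiewicz multiplier theorem ([16], Chapter IV, §6) in the following form. If $\mathfrak m$ is smooth off the axes and $|u^aw^b\partial_u^a\partial_w^b\mathfrak m(u,w)|\le M_1$ for $a,b\in\{0,1\}$, then $\mathfrak m$ is a Fourier multiplier on $L^p(\mathbb R^2)$ of norm at most $C_pM_1$.

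We have $\hat F_t(u,w)=e^{-ius_t}\hat H(u)\hat\chi(w+\lambda^tu)$. Put $\nu(u,w)=\log|w/u|/\log|\lambda|$. If $K$ is large, then $|\nu-t|\le1/4$ on the support of $\hat F_t$. Let $\psi$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. For any signs $e_t$, the multiplier $\sum_te_t\psi(\nu-t)$ satisfies the above bounds uniformly, and it maps $\sum e_tF_t$ to $\sum F_t$. Hence $\|\sum F_t\|_p^p\le M\|\sum e_tF_t\|_p^p$. Average over the signs and use Khinchin's inequality. ∎

PROOF OF THEOREM 4.2. We have $E\hat f_n(x)\to f(x)$ almost everywhere. Choose $\alpha<\beta<\gamma<1$, and put $k=\lceil n^\beta\rceil$, $m=\lceil n^\gamma\rceil$ and $\delta=|\lambda|^{2k}$.

For $h=\phi_\delta$, (2.5) shows that $E|\xi_t-\xi_t^{[m]}|$ decreases faster than any power of $n$. By Lemma 3.3, $(nr)^{-1}\sum_t(\xi_t-E\xi_t)\to0$ completely for every $x$.

It remains to treat $H(y)=(\phi-\phi_\delta)(y/r)$. Since $r^{-1}E|H(x-X_1)|\le M\Omega_\phi(\delta)\to0$, it suffices to prove that for each $\eta>0$ and almost every $x$,
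$$\sum_nP\Big(\Big|\sum_{t\le n}H(x-X_t)\Big|>\eta nr\Big)<\infty .\tag{4.3}$$

Let $p$ be an even integer. Take a Schwartz function $\Psi$ with $\hat\Psi=1$ on $[-1,1]$, and put $R=K|\lambda|^{-k}$ and $\Psi_R(y)=R\Psi(Ry)$. The function $H$ is the difference between $\phi(\cdot/r)$ and its moving average over a window of length $\delta r$. Transferring this difference to $\Psi_R$, we get
$$\|H*\Psi_R\|_p\le M\delta rR\le M|\lambda|^k .$$
Lemma 4.4 applies to $H-H*\Psi_R$. Its conclusion therefore holds for $H$, with an additive error at most $Mk|\lambda|^k\le M$.

Let $X_t^y=\lambda^ty+S_t$ be the autoregression started at $y$, and let $Q(x,y)$ count the $t\in\{1,\dots,k\}$ with $|X_t^y-x|\le2r$. Fix an integer $j$ and $k'\le k$, and take $s_t=X_t^j$. Since $|H|\le M1_{[-2r,2r]}$, we obtain
$$\int\!\!\int_j^{j+1}\Big|\sum_{t\le k'}H(x-X_t^y)\Big|^pdy\,dx\le M+M\int\!\!\int Q(x,y)^{p/2}|\chi(y-j)|^p\,dy\,dx .\tag{4.4}$$
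By (2.6) and successive conditioning, $EQ^{p/2}\le M(kr)^{p/2-1}EQ$. Also $\int Q(x,y)\,dx=4kr$. So the expectation of (4.4) is at most $M(kr)^{p/2}$. Now $X_0$ has a bounded density and is independent of $S_1,\dots,S_k$. Summing over $j$, we get
$$\int E\Big[\Big|\sum_{t\le k'}H(x-X_t)\Big|^p;\ |X_0|\le n^{4/\varepsilon}\Big]dx\le Mn^{4/\varepsilon}(kr)^{p/2}.\tag{4.5}$$

The event $\Gamma_n=\{\max_{0\le t\le n}|X_t|\le n^{4/\varepsilon}\}$ has probability $1-O(n^{-3})$. Divide $\{1,\dots,n\}$ into at most $2n/k$ blocks of length at most $k$. On the event in (4.3), some block sum exceeds $\eta kr/2$ in absolute value. By stationarity, (4.5) and Markov's inequality,
$$\int P\Big(\Big|\sum_{t\le n}H(x-X_t)\Big|>\eta nr,\ \Gamma_n\Big)dx\le M_\eta\,n^{1+4/\varepsilon}(kr)^{-p/2}.$$
Since $kr\ge n^{\beta-\alpha}$ for large $n$, the right side is summable when $p$ is large. This proves (4.3). ∎
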